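\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,tcolorbox}
\usepackage[vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\opt}{opt}

\title{Bayes-optimal Interactive Hierarchical Classification:\\
NP-hardness for Uniform Labels and the Optimal Exponent for $k$-ary Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\pagebreak

\section{Abstract}
An interactive hierarchical classifier may ask questions of the form ``does the object belong to this category?'' before it predicts a label. We determine how hard it is to compute a Bayes optimal classifier of this kind. The problem is NP-hard even when all labels are equally likely and the hierarchy has height three. This settles the complexity of average-case search with edge queries in unweighted trees, and of Dasgupta's hierarchical clustering objective on unweighted trees. It also rules out a fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$. For a $k$-ary hierarchy with $n$ labels whose probabilities have common denominator $W$, we compute a Bayes optimal classifier in time $(nW)^{\mathcal O(k/\log k)}$, for every asymmetric tree-distance loss, with or without a reject option. Under the Exponential Time Hypothesis, the exponent $k/\log k$ is optimal up to a constant factor.

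\section{Introduction}
In hierarchical classification the labels are the nodes of a tree, and a mistake is charged by its distance in the tree. Ramaswamy et al.\ \cite{rta} described the Bayes optimal prediction for symmetric distances. Mekala et al.\ \cite{mekala} treated asymmetric distances, gave fast algorithms for $k$-ary hierarchies, and proposed interactive classification as a next step. We study that step, with the yes/no category questions that are used when people label objects \cite{param,cong}. Each question has unit price, and the classifier minimizes the expected sum of prices and loss.

When mistakes are expensive, the classifier must identify the label with as few questions as possible on average. Cicalese et al.\ \cite{cjlm1} proved this problem NP-hard by reductions that use exponentially large weights. They also gave an algorithm that runs in time $(nW)^{\mathcal O(k)}$ on $k$-ary trees, and hence a fully polynomial approximation scheme (FPTAS) for each fixed $k$ \cite{cjlm1,cjlm2}. H{\o}gemo \cite{hogemo} showed that always asking the most balanced question is a $1.5$-approximation.

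Exponential weights do not arise when probabilities are frequencies in a data set. For polynomial weights the complexity has been open, and the problem is listed as weakly NP-hard in \cite{szyf}. The basic case is the uniform distribution. There the problem is the same as minimizing Dasgupta's clustering objective \cite{dasgupta} on an unweighted tree. That objective is NP-hard on general unweighted graphs \cite{hpt}, and the case of trees was left open in \cite{hbbpt,hogemo}. Our contributions are:
\begin{itemize}
\item The problem is strongly NP-hard for hierarchies of height two (Theorem~\ref{thm:strong}).
\item It is NP-hard for the uniform distribution at height three, and it has no FPTAS unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:uniform}). The same holds for Dasgupta's objective on unweighted trees (Theorem~\ref{thm:dasgupta}).
\item For a $k$-ary hierarchy, a Bayes optimal classifier can be computed in time $(nW)^{\mathcal O(k/\log k)}$. The classifier may stop early, and the loss is arbitrary (Theorem~\ref{thm:alg}).
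\item Under the Exponential Time Hypothesis (ETH), no algorithm runs in time $f(k)\,(nW)^{o(k/\log k)}$, for any function $f$ (Theorem~\ref{thm:eth}).
\end{itemize}
As in \cite{cjlm1}, we encode an exact cover problem with one gadget per set. The new idea is to use the fact that the cost of a long sequence of questions is a convex quadratic function of the sorted weights' counting function. After completing the square, the excess cost of a choice of sets is its squared distance from an exact cover. This lets $\Theta(k)$ elements share one order of magnitude of weight.

\section{Conventions and Notations}
Let $H$ be a tree on $[n]$ with root $r$. It is \emph{$k$-ary} if every node has at most $k$ children, where $k\ge2$. Its \emph{height} is the largest number of edges on a path from $r$ to a leaf. We write:

$D(y)$ = the descendants of $y$, including $y$

$w_y$ = the weight of $y$, a nonnegative integer; $w(K)=\sum_{y\in K}w_y$

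$W$ = $w([n])$, so that label $y$ has probability $w_y/W$

$l(y,a)$ = the nonnegative rational loss of prediction $a\in\mathcal A$ when the label is $y$

$\Sigma(Z)$ = the sum of a finite multiset $Z$ of nonnegative numbers

$F(Z)$ = $\sum_j jz_j$, where $z_1\ge z_2\ge\cdots$ lists $Z$

$N_Z(t)$ = the number of members of $Z$ that are at least $t$, for $t>0$

For the asymmetric tree-distance loss, $\mathcal A=[n]$, each edge has a length in each direction, and $l(y,a)$ is the length of the path from $y$ to $a$. A reject option is one more member of $\mathcal A$.

To \emph{ask} the edge above $y$ is to ask whether the label lies in $D(y)$. The labels consistent with the answers so far form a connected \emph{candidate set} $K$. A \emph{strategy} either asks an edge inside $K$ or stops and predicts. Suppose that on label $y$ it asks $Q(y)$ questions and predicts $a(y)$. Its risk, multiplied by $W$, is
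\[
\sum_y w_y\bigl(Q(y)+l(y,a(y))\bigr).
\]
A strategy of least risk is \emph{Bayes optimal}. A strategy is \emph{identifying} if it stops only when $|K|=1$. Its \emph{cost} is $\sum_y w_yQ(y)$, and $\opt(K)$ is the least cost of an identifying strategy started at $K$. Outside Section~\ref{sec:alg}, all strategies in the proofs are identifying.

\begin{tcolorbox}
\textbf{Note:} Hardness of computing $\opt$ implies hardness of Bayes optimal classification, even for the symmetric tree-distance loss. First replace each $w_y$ by $2n^2w_y+2$. A cost $c$ becomes $2n^2c+2\sum_yQ(y)$, and the second term is less than $2n^2$. So the new optimum determines the old one, and all weights are now at least $2$. Next give each edge length $nW$. One mistake then costs more than any identifying strategy, so every Bayes optimal strategy is identifying.
\end{tcolorbox}

Fix $z\in K$ and follow an identifying strategy on the label $z$. Its questions remove connected sets $P_1,P_2,\dots$ in turn, which partition $K-z$. We call them the \emph{pieces}, as seen from $z$; by default $z=r$. Each piece lies within one component of $K-z$. A label in $P_j$ is asked $j$ questions and then the questions inside $P_j$. This gives three facts.
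\begin{enumerate}[label=(\alph*)]
\item The cost is at least $F(\{w(P_j)\}_j)+\sum_j\opt(P_j)$. Equality holds if $w_z=0$, the pieces come in nonincreasing order of weight, and each is searched optimally.
\item For $p$ nodes in different components of $K-z$, the sum of $Q$ is at least $1+\dots+p$. Equality requires that these nodes, each alone, are the first $p$ pieces.
\item A star with centre weight $c$ and leaf weights $Z$ has $\opt=F(Z)+c|Z|$.
\end{enumerate}

\section{Strong NP-hardness for hierarchies of height two}

\subsection{Completing the square}
The left side of the next identity is the cost of removing pieces of weights $Z$, in sorted order, after $E$ other pieces.

\begin{theorem}\label{thm:square}
Let $X$ be a finite set of positive numbers, let $E\ge0$, and put
\[
\pi(z)=\int_0^z\Bigl(E+N_X(t)+\tfrac12\Bigr)dt .
\]
For every finite multiset $Z$ of nonnegative numbers,
\[
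E\,\Sigma(Z)+F(Z)=\sum_{z\in Z}\pi(z)+\frac12\int_0^\infty(N_Z-N_X)^2-\frac12\int_0^\infty N_X^2 .
\]
The middle term is zero if and only if the positive members of $Z$ are the members of $X$, each occurring once.
\end{theorem}

\begin{proof}
We have $\Sigma(Z)=\int N_Z$ and $F(Z)=\int N_Z(N_Z+1)/2$. Also $\sum_z\pi(z)=\int(E+N_X+\frac12)N_Z$. So the integrands on the two sides agree. The step function $N_Z$ determines the positive members of $Z$, which gives the last claim.
\end{proof}

\subsection{The reduction}
\begin{theorem}\label{thm:strong}
Computing $\opt$ is NP-hard for hierarchies of height two whose weights are bounded by a polynomial in $n$.
\end{theorem}

\begin{proof}
We reduce from three-dimensional matching \cite{karp}. There are disjoint sets $U_1,U_2,U_3$ of size $q$ and $m\ge q$ triples in $U_1\times U_2\times U_3$. The question is whether some triples cover every element exactly once.

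Put $M=1000m$ and $E=2m+3$. Give the elements of $U_j$ the \emph{values} $M^j,\dots,M^j+q-1$. Let $X$ be the set of all values, and define $\pi$ as in Theorem~\ref{thm:square}. Its slope lies between $E+\frac12$ and $9m$. Let $S_i$ be the set of values in triple $i$, let $\sigma_i=\Sigma(S_i)$, and put
\begin{equation}\label{eq:h1}
h_i=\sum_{x\in S_i}\pi(x)-2i\,\sigma_i-F(S_i).
\end{equation}
The root has weight $0$. For each $i$ it has a child $v_i$ of weight $0$, and $v_i$ has four leaves, with weights $h_i$ and the members of $S_i$. The root also has $m+3$ leaves of its own, with weights $h_1,\dots,h_m,h_m,h_m,h_m$. All weights are multiples of $\frac12$; we double them at the end.

We first estimate $h_i$. Write $S_i=\{a,b,c\}$ with $a>b>c$. The slope of $\pi$ on $(2M^2,M^3]$ is $E+q+\frac12$. Hence
\begin{align*}
\bigl|\pi(a)-(E+q+\tfrac12)M^3\bigr|&\le27mM^2,\\
0\le\pi(b)+\pi(c)&\le18mM^2,\\
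0\le 2i\,\sigma_i+F(S_i)-(2i+1)M^3&\le10mM^2 .
\end{align*}
So $h_i$ is within $M^3/10$ of $(E+q-2i-\frac12)M^3$. Since $\sigma_i\le1.1M^3$, we get
\begin{equation}\label{eq:gaps}
h_i>h_{i+1}+\sigma_{i+1}\quad(i<m),\qquad h_m>3M^3>\max_i\sigma_i .
\end{equation}
In particular all weights are nonnegative and $\mathcal O(m^4)$.

Consider any strategy. Each piece is a single leaf, or a node $v_i$ with some set $A_i$ of its leaves. We identify leaves with their weights. Call a piece \emph{high} if it is a leaf of the root or contains a leaf $h_i$. There are $E$ high pieces. By \eqref{eq:gaps}, one fixed order sorts them for every strategy: the high piece of triple $i$ has position $2i-1$, and the leaves of the root fill the other positions up to $E$. All remaining pieces are lighter. Let $Z$ be the multiset of their weights.

Apply facts (a) and (c), and then Theorem~\ref{thm:square} to $Z$. The cost is at least
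\[
\theta_0+\sum_i\phi_i(A_i)+\frac12\int(N_Z-N_X)^2 .
\]
The constant $\theta_0$ consists of the terms for the leaves of the root, minus $\frac12\int N_X^2$. The term $\phi_i(A_i)$ is the sum of three quantities: $2i-1$ times the weight of the high piece of triple $i$, the values of $\pi$ on the weights of its other pieces, and $F(A_i)$. In particular
\[
\phi_i(\emptyset)=(2i-1)h_i+\sum_{x\in S_i}\pi(x).
\]
We compare the other choices with this one.

\textbf{Case 1:} $A_i$ is a nonempty subset of $S_i$.\\
Let $x$ be its largest member. The other members sum to at most $2x/M$. Since $\pi(\Sigma(A_i))\ge\pi(x)$ and $F(A_i)\ge x$,
\[
\phi_i(A_i)-\phi_i(\emptyset)=\pi(\Sigma(A_i))+F(A_i)-\sum_{x'\in A_i}\pi(x')\ \ge\ x-9m\cdot\frac{2x}{M}>0 .
\]

\textbf{Case 2:} $A_i=\{h_i\}\cup S$ with $S\subseteq S_i$.\\
Here $F(A_i)=h_i+\Sigma(S)+F(S)$, so
\[
\phi_i(A_i)-\phi_i(\emptyset)=h_i+2i\,\Sigma(S)+F(S)-\sum_{x\in S}\pi(x).
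\]
This is zero for $S=S_i$, by \eqref{eq:h1}. Adding a member $x$ to a proper subset $S$ raises $F(S)$ by at most $3x$. It therefore changes the expression by at most $(2i+3)x-\pi(x)<0$. So the expression is positive for every proper subset $S$.

Thus $\phi_i$ has exactly two minimizers. Call triple $i$ \emph{open} if $A_i=\emptyset$, and \emph{closed} if $A_i$ consists of all four leaves. Every strategy costs at least $\theta=\theta_0+\sum_i\phi_i(\emptyset)$. If equality holds, every triple is open or closed, and $N_Z=N_X$. The positive members of $Z$ are then the values in the open triples, so these triples cover every element once.

Conversely, given such a cover, open its triples and close the others. The pieces of positive weight are disjoint subtrees of the form $D(y)$. They can be removed in sorted order, followed by the nodes $v_i$ of the open triples. This strategy costs $\theta$. Hence $\opt([n])=\theta$ if and only if a cover exists.
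\end{proof}

\section{NP-hardness for the uniform distribution}
H{\o}gemo et al.\ \cite{hbbpt} showed that polynomial weights can be simulated in unweighted trees. We include a proof, which also keeps track of the height.

\begin{theorem}\label{thm:star}
Let all weights be $1$. If an optimal strategy splits a single node off the candidate set $K$, then $K$ is a star.
\end{theorem}

\begin{proof}
Suppose a question splits its candidate set into $A$ and $B$, and the next question splits $B$ into $B_1$ and $B_2$, where $B_1$ is adjacent to $A$. Exchanging the two questions adds one question on $A$, saves one on $B_2$, and changes nothing on $B_1$. Optimality gives $|B_2|\le|A|$, and clearly $|B_2|\le|B|$. So the size of the smaller side never increases along the strategy.

Hence every question from $K$ onwards splits off a single node, and the cost on $K$ is $g(|K|)$, where $g(s)=s(s+1)/2-1$. Any tree with $s$ nodes can be searched at cost $g(s)$ by removing leaves. If $K$ is not a star, it has an edge whose sides have sizes $a,b\ge2$. Asking this edge first gives cost at most
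\[
a+b+g(a)+g(b)=g(a+b)-(a-1)(b-1)<g(|K|),
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:uniform}
For hierarchies of height three with all weights equal to $1$, deciding whether $\opt([n])$ is at most a given number is NP-complete. For these hierarchies, Bayes optimal interactive classification over the tree-distance loss is NP-hard and has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Take the hierarchy $H$ of Theorem~\ref{thm:strong}, and make every weight at least $2$ as in the Note. Attach $w_y-1$ new leaves to each node $y$, and give all nodes weight $1$. The resulting hierarchy $H'$ has polynomial size and height three.

Follow an optimal strategy for $H'$, on any label, until it first asks a new edge. The candidate set then contains all the new leaves of each of its old nodes. It is a star by Theorem~\ref{thm:star}, so it contains no old edge. Thus the strategy first identifies an old node by asking old edges, and then searches the star of that node. Every strategy for $H$ can be extended in this way, so
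\[
\opt(H')=\opt(H)+\sum_{y\in H}g(w_y).
\]
This proves NP-hardness. A strategy is a decision tree with $n-1$ questions, so the problem is in NP. Edge lengths $n^2$ give the statement on Bayes optimal classification. Finally, the optimum is an integer less than $n^2$, so a $(1+n^{-2})$-approximation is exact.
\end{proof}

Height three is the smallest possible. At height two, Theorem~\ref{thm:star} shows that an optimal strategy asks only edges at the root until the candidate set is a star. In an unweighted star the order is irrelevant. So it is optimal to remove the subtrees of the root in nonincreasing order of size.

A \emph{hierarchical clustering} of a graph is a rooted binary tree whose leaves are the nodes of the graph. A \emph{cluster} is the set of leaves below a node of this tree. Let $s(e)$ be the size of the smallest cluster containing both ends of the edge $e$. Dasgupta's objective for an unweighted graph is $\sum_e s(e)$.

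\begin{theorem}\label{thm:dasgupta}
Minimizing Dasgupta's objective is NP-hard on unweighted trees of diameter at most six, and has no FPTAS on them unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
The minimum equals $\opt([n])$, as observed in \cite{hbbpt}. Indeed, the cost of a strategy is the sum of $|K|$ over the candidate sets at which it asks a question. So its candidate sets form a clustering of the same value. Conversely, given a clustering, always ask an edge $e$ of $K$ with the largest $s(e)$. The smallest cluster containing the connected set $K$ splits some edge of $K$, so $|K|\le s(e)$. Each edge is asked at one candidate set only, so the cost is at most $\sum_es(e)$. Now apply Theorem~\ref{thm:uniform}.
\end{proof}

\section{Algorithm for Bayes optimal interactive classification for a $k$-ary hierarchy}\label{sec:alg}
In this section the loss is arbitrary and strategies may stop early. We may assume that a strategy stops whenever $w(K)=0$. We follow the plan of Cicalese et al.\ \cite{cjlm2}: bound the number of questions, and then run a dynamic program that is exponential in this bound. The next theorem saves a factor of $\log k$ in their bound.

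\begin{theorem}\label{thm:depth}
Let $H$ be $k$-ary. If a Bayes optimal strategy goes from $K$ to $K'$ in $3k+1$ questions, then $w(K')\le w(K)/k$. Hence it never asks more than
\[
T=(3k+1)\bigl(\lfloor\log_kW\rfloor+1\bigr)
\]
questions.
\end{theorem}

\begin{proof}
Choose $z\in K'$ so that every component of $K'-z$ has weight at most $w(K')/2$. Let $B$ be a component of $K-z$, and let $e_B$ be the edge joining it to $z$. Then $w(K'\setminus B)\ge w(K')/2$. Let $t_B$ count those of the $3k+1$ questions that are $e_B$ or lie inside $B$.

Suppose $t_B\ge2$. Just before the first of these questions, insert the question $e_B$. Then continue as before, skipping questions whose answers are known and keeping all predictions. A label in $B$ is asked at most one more question. Any other label in the candidate set is asked $e_B$ but skips at least one question. A label in $K'\setminus B$ skips at least $t_B$ questions. By optimality,
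\[
(t_B-1)\,w(K')/2\le w(B).
\]
This also holds when $t_B\le1$. Summing over the at most $k+1$ components gives $k\,w(K')\le w(K)$. After $T$ questions the weight is below $1$, so it is zero.
\end{proof}

\subsection{Algorithm}
A \emph{timetable} gives each edge a time in $\{1,\dots,T,\infty\}$ and each node $y$ a pair $(d_y,a_y)\in\{0,\dots,T\}\times\mathcal A$, subject to two rules:
\begin{enumerate}[label=(\roman*)]
\item Between two edges of equal finite time there is an edge of smaller time.
\item The ends of an edge of time $\infty$ have equal pairs. Both ends of an edge of finite time $t$ have $d_y\ge t$.
\end{enumerate}
Its value is $\sum_yw_y(d_y+l(y,a_y))$.

The least value of a timetable is the least risk of a strategy. In one direction, take a Bayes optimal strategy. Give each edge the step at which it is asked, or $\infty$ if it is never asked, and give $y$ the pair $(Q(y),a(y))$. This is a timetable by Theorem~\ref{thm:depth}. In the other direction, given a timetable, ask the edge of $K$ with the least finite time, which is unique by (i). If there is none, predict the common $a_y$. The times asked strictly increase, and the last edge asked touches the final candidate set. So (ii) gives $Q(y)\le d_y$.

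Call an edge of $D(y)$ \emph{visible} from $y$ if its time is finite and no edge between it and $y$ has a smaller time. Let $V_y(S,d,a)$ be the least value of a timetable on $D(y)$ in which $y$ has the pair $(d,a)$ and the set of visible times is $S$.

\begin{algorithm}[H]
\KwData{$H$, $w$, $l$}
\KwResult{A timetable of least value}
\For{each node $y$, children before parents}{
 $V_y(S,d,a)\gets w_y(d+l(y,a))$ if $S=\emptyset$, and $\infty$ otherwise\;
 \For{each child $y'$ of $y$}{
  $G\gets V_{y'}$ \tcc*{edge $yy'$ has time $\infty$}
  \For{all $S',d',a',d,a$ and $1\le t\le\min(d,d')$ with $t\notin S'$}{
   $S\gets\{t\}\cup\{s\in S':s<t\}$\;
   $G(S,d,a)\gets\min\{G(S,d,a),\,V_{y'}(S',d',a')\}$\;
  }
  for all $S,d,a$ at once, $V_y(S,d,a)\gets\min_{S'\subseteq S}\{V_y(S\setminus S',d,a)+G(S',d,a)\}$\;
 }
}
trace back from the least entry of $V_r$\;
\caption{Bayes optimal interactive classification}
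\end{algorithm}

Two edges that violate (i) are both visible from the top node $y$ of the shortest path containing them. Either they lie in the directions of different children of $y$, or one is an edge $yy'$ and the other is visible from $y'$. The disjoint union excludes the first case, and the condition $t\notin S'$ excludes the second. Both restrictions are also necessary for (i). So the recurrence is correct.

\subsection{Time complexity analysis}
Each edge needs $\mathcal O(3^TT^2|\mathcal A|^2+2^TT^3|\mathcal A|^2)$ arithmetic operations, and $3^T=(kW)^{\mathcal O(k/\log k)}$. We may assume $k\le n$. This proves the following.

\begin{theorem}\label{thm:alg}
For a $k$-ary hierarchy and any loss, a Bayes optimal strategy can be computed in time $(nW)^{\mathcal O(k/\log k)}$ times a polynomial in the size of the loss table.
\end{theorem}

For an arbitrary distribution $p$, take $w_y=\lfloor n^2p_y/\varepsilon\rfloor+1$. An optimal identifying strategy for $w$ asks at most $\varepsilon$ more questions, in expectation under $p$, than an optimal one for $p$. This gives a $(1+\varepsilon)$-approximation for identification in time $(n/\varepsilon)^{\mathcal O(k/\log k)}$, for $0<\varepsilon\le1$.

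\section{Necessity of the exponent $k/\log k$}
\begin{theorem}\label{thm:eth}
Assume ETH. There is a constant $c>0$ such that, for every sufficiently large $k$, no algorithm computes $\opt$ on $k$-ary hierarchies with positive weights in time $\mathcal O\bigl((nW)^{ck/\log k}\bigr)$. The same holds for Bayes optimal interactive classification over the tree-distance loss.
\end{theorem}

The root can no longer have one child per set, so many gadgets must share a branch. We have to prevent a strategy from removing several gadgets with one question. The guards and delay leaves below do this. Throughout the section $k$ is large, and the constants in $\mathcal O(\cdot)$ in the proofs are absolute.

\subsection{Construction}
We start from exact cover with $m$ nonempty sets of size at most three, in which each element lies in one, two or three sets. Under ETH there is $\delta>0$ such that this problem has no $\mathcal O(2^{\delta m})$ algorithm. Indeed, by the sparsification lemma \cite{ipz}, such a bound holds for 3-SAT in terms of the number of clauses, and the following standard reduction has linear size. Replace a clause $x\vee y\vee z$ by the equations
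\[
\bar x+a+b=1,\qquad b+y+c=1,\qquad c+d+\bar z=1
\]
in new $0/1$ variables $a,b,c,d$. Replace a variable with $t$ occurrences by a cycle of $2t$ variables in which neighbours sum to $1$. Give each occurrence its own member of the cycle, with parity according to its sign. The equations are now the elements, and the variables are the sets.

Assume $m\ge k$, and put
\[
b=\lfloor k/2\rfloor-1,\qquad R=\lceil m/(b-6)\rceil,\qquad M=k^7 .
\]
Each set meets at most six others. So we can greedily place the sets into $b$ groups of at most $R$ pairwise disjoint sets. Each element shares a group with fewer than $9R$ other elements. So we can greedily colour the elements with $1,\dots,9R$ so that the elements in each group have different colours. Each colour is used at most $b$ times. Give the elements of colour $j$ distinct integer values in $[M^j,M^j+b)$. As before, $X$ is the set of all values, $S_i$ is the set of values in set $i$, and $\sigma_i=\Sigma(S_i)$.

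The root has weight $0$ and $b+3$ branches. Each branch has a \emph{spine}, a path of nodes of weight $0$ descending from the root. Each item below hangs from its own spine node.
\begin{itemize}
\item Let set $i$ be the $\ell$-th set in group $\beta$, and put $j=20R+3\ell$. Its spine node lies in branch $\beta$ and carries a \emph{guard} leaf of weight $M^{j-1}$ and a node $v_i$ of weight $0$. The children of $v_i$ are \emph{element} leaves with weights $S_i$, and a node $s_i$ of weight $h_i\in[0,M^{20R}]$, fixed below. The children of $s_i$ are two \emph{heavy} leaves of weight $M^j+\beta M^{j-1}$ and $2b$ \emph{delay} leaves of weight $M^{j-1}$.
\item Each of the last three branches has a leaf of weight $M^{20R+3\ell}$ for every $1\le\ell\le R$.
\item Each of the first $b$ branches has a leaf of weight $M^j$ for every $9R<j\le20R$.
\end{itemize}
This hierarchy is $k$-ary.

For a set $I\subseteq[m]$ of \emph{open} indices, the \emph{regular pieces} are:
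\begin{itemize}
\item $D(s_i)$ and each element leaf of $v_i$, for $i\in I$;
\item $D(v_i)$, for $i\notin I$;
\item each leaf attached to a spine.
\end{itemize}
Call these pieces \emph{high}, except for the single element leaves. Their number $E$ does not depend on $I$, and they are heavier than all element leaves. The high piece of set $i$ weighs $2M^j+(2\beta+2b)M^{j-1}$ plus less than $M^{j-1}$. So one fixed order sorts the high pieces, whatever $I$ and the $h_i$ are. Let $t_i$ be the position of set $i$ in this order. Define $\pi$ from $E$ and $X$, and put
\begin{equation}\label{eq:h2}
h_i=\sum_{x\in S_i}\pi(x)-(t_i+2b+3)\sigma_i-F(S_i).
\end{equation}
Since $E-t_i\ge11Rb$ and $F(S_i)\le3\sigma_i$, we have $h_i\ge\sigma_i$. Also $h_i=\mathcal O(kRM^{9R})$, so $h_i\le M^{20R}$ as required.

\subsection{Separation of scales}
A leaf has \emph{scale} $j$ if its weight lies in $[M^j,M^j+kM^{j-1}]$. If the heavy leaves of $s_i$ have scale $j$, we assign scale $j-2$ to $s_i$. Nodes of weight $0$ have scale $0$. For $j\ge1$ there are at most $k^2$ nodes of scale $j$, each of weight at most $2M^j$.

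Let $K$ be a connected set with all scales below $j$. Then $w(K)=\mathcal O(k^2M^{j-1})$. Isolate its nodes in decreasing order of scale, by asking all their edges. A node of scale $j-t\ge1$ is then identified within $tk^2(k+1)$ questions. Summing over $t$ gives $\opt(K)=\mathcal O(k^5M^{j-1})$. Since $M=k^7$, we obtain:
\begin{quote}
$(\ast)$ Take $\mathcal O(k)$ sets with all scales below $j$, each reached after $\mathcal O(k)$ questions and then searched optimally. Take also $\mathcal O(k)$ leaves of scale $j$, each identified after $\mathcal O(k)$ questions. The whole cost of the sets, plus the cost due to the excess of the leaf weights over $M^j$, is $\mathcal O(k^6M^{j-1})$. This is less than $M^j$.
\end{quote}

\begin{theorem}\label{thm:top}
Let $K$ be connected with all scales at most $j$, and let $z\in K$. Suppose the nodes of scale $j$ in $K$ are $p\le k$ leaves in different components of $K-z$. Then, in every optimal strategy for $K$, the first $p$ pieces seen from $z$ are these leaves, each alone.
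\end{theorem}

\begin{proof}
By $(\ast)$, removing these leaves first and continuing optimally costs less than $(1+\dots+p)M^j+M^j$. By fact (b), any strategy that starts differently costs at least this amount.
\end{proof}

\begin{theorem}\label{thm:regular}
In every optimal strategy for the constructed hierarchy, the pieces of positive weight are the regular pieces for some $I$.
\end{theorem}

\begin{proof}
We follow the candidate set $K$ of the root through the scales $j$, from the top down. The inductive claim is that only regular pieces have been removed, namely those whose largest scale exceeds $j$. In particular $K$ has no node of scale above $j$. The strategy is optimal on $K$, and we count questions from $K$ onwards.

\textbf{Case 1:} $j$ is not of the form $20R+3\ell$ with $1\le\ell\le R$.\\
Any delay leaves and nodes $s_i$ of scale $j$ have already left with their heavy leaves. The remaining nodes of scale $j$ are leaves in different branches. For element leaves, this follows from the grouping and the colouring. By Theorem~\ref{thm:top} they are the next pieces, each alone.

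\textbf{Case 2:} $j=20R+3\ell$ with $1\le\ell\le R$.\\
The nodes of scale $j$ form $p\le b$ pairs of heavy leaves and three single leaves, in $p+3$ different branches. Suppose that $u$ pairs are split between two pieces and $d=p-u$ pairs stay together. Inside a piece, the two leaves of a pair need at least $1+2$ questions in total. Sorting the pieces by their number of scale-$j$ leaves shows that the sum of $Q$ over these leaves is at least
\[
\sum_{t=1}^{d}(2t+3)+\sum_{t=1}^{2u+3}(d+t)=p^2+7p+6+u^2 .
\]
The value $p^2+7p+6$ is attained by removing the sets $D(s_i)$, then the three single leaves, and asking the heavy leaves first inside each $D(s_i)$. By $(\ast)$, the optimal strategy must attain it too. So it has the following form:
\begin{itemize}
\item each of the first $p$ pieces contains one pair;
\item the first two questions inside each of these pieces remove its heavy leaves;
\item the next three pieces are the single leaves, each alone.
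\end{itemize}

The first $p$ questions lie in different branches. So the piece containing the pair of set $i$ is $D(s_i)$, or $D(v_i)$, or a larger set that contains $D(v_i)$ and the guard of $i$. Suppose that $f\ge1$ pieces are of the last kind. We bound the sum of $Q$ over the leaves of scale $j-1$, all of which weigh exactly $M^{j-1}$.

Consider the piece in position $t\le p$. By fact (b), applied at $s_i$ after the heavy leaves are removed, its delay leaves contribute at least $\sum_{a=1}^{2b}(t+2+a)$. If the piece contains the guard, the bound for the delay leaves and guard together has one more term, which is $t+2b+3\ge2b+4$. By fact (b) at the root, the other $p-f$ guards contribute at least $\sum_{a=1}^{p-f}(p+3+a)$.

Now change the strategy. Replace each of the $f$ large pieces by its $D(v_i)$, and keep the order of the first $p+3$ pieces and of the heavy leaves. In each of the first $p$ pieces, ask the delay leaves next. In the candidate set of the root, ask the $p$ guards next. Then continue optimally.

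The cost of the scale-$j$ leaves is unchanged. At scale $j-1$, the sum of $Q$ equals the lower bound above, except that $f$ terms of size at least $2b+4$ are replaced by $f$ terms of size at most $2p+3\le2b+3$. This saves at least $M^{j-1}$. By $(\ast)$, all lower scales together cost less than $M^{j-1}$ in the new strategy. This contradicts optimality. So $f=0$, and the next $p+3$ pieces are regular.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eth}}
\begin{proof}
The regular pieces for $I$ are disjoint subtrees of the form $D(y)$, and they contain all the weight. So they can be removed in sorted order. Let $\Phi(I)$ be the cost of doing this and searching each piece optimally. By fact (a) and Theorem~\ref{thm:regular}, $\opt([n])=\min_I\Phi(I)$.

Let $L_i$ be the multiset of weights of the $2b+2$ leaves of $s_i$. By fact (c),
\[
\opt(D(s_i))=F(L_i)+(2b+2)h_i .
\]
In $D(v_i)$, apply Theorem~\ref{thm:top} twice with $z=s_i$. The leaves of $s_i$ are removed first. What remains is a star with centre $v_i$ and leaf weights $\{h_i\}\cup S_i$. Since $h_i\ge\sigma_i$,
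\[
\opt(D(v_i))=F(L_i)+(2b+2)(h_i+\sigma_i)+h_i+\sigma_i+F(S_i).
\]
The high piece of set $i$ has position $t_i$. So using $D(v_i)$ in place of $D(s_i)$ raises the cost of this piece by
\[
(t_i+2b+3)\sigma_i+F(S_i)+h_i=\sum_{x\in S_i}\pi(x),
\]
where we used \eqref{eq:h2}. Let $Z_I$ be the multiset of values in the open sets. The corresponding element leaves cost $E\,\Sigma(Z_I)+F(Z_I)$. By Theorem~\ref{thm:square}, each open set contributes $\sum_{x\in S_i}\pi(x)$ to this, which is the same amount. Therefore
\[
\Phi(I)=\theta+\frac12\int(N_{Z_I}-N_X)^2
\]
for a number $\theta$ that does not depend on $I$ and can be computed in polynomial time. So $\opt([n])=\theta$ if and only if an exact cover exists.

Double the weights and make them positive as in the Note. We have $n=\mathcal O(k^2R)$ and $W=k^{\mathcal O(R)}$, with $R=\mathcal O(m/k)$. Hence $nW\le2^{Cm(\log k)/k}$ for an absolute constant $C$. An algorithm as in the theorem would solve exact cover in time $\mathcal O(2^{Ccm})$ plus a polynomial in $m$. For $c<\delta/C$ this contradicts ETH. The Note gives the statement on Bayes optimal classification.
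\end{proof}

A $(1+\varepsilon)$-approximation with $\varepsilon=1/(nW)$ is exact. So the exponent of the approximation scheme in Section~\ref{sec:alg} is also optimal under ETH, among running times that are a power of $n/\varepsilon$.

\section{Results}
Table~\ref{tab} compares the theorems with earlier work.

\begin{table}[h!]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Problem} & \textbf{Earlier} & \textbf{This paper}\\
\hline
Height two, weighted & weakly NP-hard \cite{cjlm1} & strongly NP-hard\\
Uniform distribution & open \cite{hogemo} & NP-hard at height three\\
Dasgupta's objective, unweighted trees & open \cite{hbbpt,hogemo} & NP-hard\\
FPTAS & for fixed $k$ \cite{cjlm2} & none for all trees, if $\mathrm P\ne\mathrm{NP}$\\
$k$-ary, upper bound & $(nW)^{\mathcal O(k)}$ \cite{cjlm2} & $(nW)^{\mathcal O(k/\log k)}$, any loss\\
$k$-ary, lower bound & weakly NP-hard \cite{cjlm1} & $(nW)^{\Omega(k/\log k)}$ under ETH\\
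\hline
\end{tabular}
\caption{Complexity of interactive classification in a tree}
\label{tab}
\end{table}

\section{Conclusion}
Without questions, the Bayes optimal prediction over an asymmetric tree-distance loss is easy to compute \cite{mekala}. With questions the problem is NP-hard, even for a symmetric loss, a uniform distribution and height three. The number of children per node governs the running time: under ETH, the best exponent for $k$-ary hierarchies is $\Theta(k/\log k)$.

\section{Future Improvements}
\begin{itemize}
\item Theorem~\ref{thm:eth} uses nonuniform weights, and the simulation in Theorem~\ref{thm:uniform} raises the degrees. We do not know whether the uniform case can be solved in time $f(k)\,n^{\mathcal O(1)}$.
\item Our reductions produce only a very small relative gap. They do not obstruct approximation within a fixed factor $1+\varepsilon$.
\item We assume that all answers are correct. With noisy answers the state is a posterior distribution rather than a subtree, and Theorem~\ref{thm:depth} would need a replacement.
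\end{itemize}

\end{document}
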